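# Rank Aggregation with One Corruption per Item Is NP-Hard under Randomized Reductions, Even on Maximally Robust Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Khanna and Patil (2020) studied Bradley–Terry–Luce (BTL) estimation when an adversary tampers with a fraction of each item's comparisons. On Erdős–Rényi graphs, they showed that the weights remain identifiable up to a fraction of about 1/4. Their efficient algorithm tolerates a fraction of order log log n / log n in the sparse regime.

We show that identifiability, however strong, does not imply efficient recovery. For every fixed d = 4b+3 ≥ 7, we construct d-regular graphs on which the weights are identifiable under b corruptions per item, the most that any d-regular graph allows. Yet recovering the weights to a small constant ℓ₁ error after *one* corruption per item is NP-hard under randomized reductions. If injective one-way functions secure against polynomial-size circuits exist, recovery is also hard on average on a fixed, explicit sequence of such graphs. Finally, under the randomized Exponential Time Hypothesis, there is a constant C such that no polynomial-time algorithm tolerates a fraction C(log log n)²/log n on all regular graphs whose weights are identifiable at fraction 1/4.

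## 1. Introduction

Rankings computed from pairwise comparisons invite manipulation. A designer who chooses which pairs to compare can try to defend against it by choosing a comparison graph on which no adversary of limited budget can make two weight vectors look alike.

Agarwal et al. (2020) made this idea precise for the BTL model. They showed that identifiability depends on the topology of the comparison graph, and that Erdős–Rényi graphs have a sharp threshold at a 1/4 fraction of corruptions per item. For these graphs, with expected degree d, they also gave a linear programming algorithm that tolerates a fraction of order log d / log n. Its analysis uses connectivity properties of random graphs. This leaves the following question.

> *Suppose a comparison graph keeps the weights identifiable when a quarter of each item's comparisons are corrupted. How much corruption can an efficient algorithm undo?*

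One might expect that a wide enough margin between the actual corruption and the identifiability threshold makes recovery easy. We show that, under standard complexity assumptions, no constant margin suffices, and neither does a nearly logarithmic one.

### 1.1 Overview of Results

Call a graph *γ-robust* if the weights are identifiable under every contamination of a γ fraction of each item's comparisons. Our instances have no sampling noise. Their weights take two values, in ratio 2, and the adversary only resets some labels to 1/2. Recovery means achieving ℓ₁ error at most ε₀, a small absolute constant.

- **One corruption per item (Theorem 1 and Corollary 1(a)).** Fix d = 4b+3 ≥ 7. Unless NP = RP, no polynomial-time algorithm recovers the weights on all 1/4-robust d-regular graphs, even when the corrupted edges form a matching. No d-regular graph tolerates more corruptions per item than these do.

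- **Fixed topologies (Corollary 1(b,c)).** There is an explicit sequence of such graphs with no deterministic polynomial-time algorithm for recovery from a corrupted matching if and only if P ≠ UP. Given an injective one-way function secure against polynomial-size circuits, recovery is hard on average, even with arbitrary preprocessing of the graph.

- **Vanishing corruption rates (Theorem 2 and Corollary 2).** Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm tolerates a fraction C(log log n)²/log n on all 1/4-robust regular graphs. An algorithm for this class can therefore exceed the sparse-regime rate of Agarwal et al. by a factor of at most O(log log n). For fixed α ∈ (0,1) and η ∈ (0,1/4), the same lower bound holds on (1/4−η)-robust regular graphs of degree at least n^α, with C depending on α.

These lower bounds use specially constructed graphs. They do not assert hardness on Erdős–Rényi graphs.

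### 1.2 Related Work

**Robust ranking.** Datar et al. (2022) study Byzantine voters. Yang et al. (2024) and Lee et al. (2026) study adversaries that alter which pairs are sampled. Lerman and Shi (2022) give recovery guarantees for group synchronization under conditions on corrupted cycles. Agarwal et al. (2020) also give a *cut majority* condition, which counts corrupted edges across whole cuts and makes no use of a per-item budget. We do not assume that condition. Our promise is identifiability under the per-item budget, the setting of their 1/4 threshold.

**Cuts with local objectives.** Deciding whether some cut has few crossing edges at every vertex is NP-hard (Chvátal, 1984; Gomes and Sau, 2021). The s–t version has an O(√n)-approximation (Charikar et al., 2017) and is NP-hard to approximate within 2−ε (Kalhan et al., 2019). Such a cut is exactly what destroys identifiability (Lemma 1). We therefore need hard instances on graphs that have *no* such cut, including within the gadgets of the reduction.

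**Decoding.** Our problem is a form of decoding far inside the uniqueness radius. Dumer et al. (2003) prove hardness for linear codes just outside that radius, and Kudria and Luo (2026) address hardness inside it for lattices. Those settings allow general linear measurements. Here each measurement involves two unknowns, and errors are counted per item.

**Techniques.** Our tests bound block sensitivity (Nisan, 1991), and Section 4 uses a theorem of Simon (1983). Deriving hardness from tables that depend on few entries follows the approach of Austrin et al. (2017) and Barto and Kozik (2022). The stabilization step in Lemma 4 resembles flat extension arguments (Curto and Fialkow, 1996). Our pruning of decision trees is related to near-unanimity interpolation (Baker and Pixley, 1975) and to the local reconstruction of low-sensitivity functions (Gopalan et al., 2016).

### 1.3 Organization

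Section 2 defines the model. Section 3 characterizes robustness and gives a method for building robust graphs. Section 4 treats constant degree, and Section 5 treats nearly logarithmic degree.

## 2. Problem Setting

A weight vector w ∈ ℝⁿ has positive entries summing to 1. The *truthful data* for a simple graph G\* on [n] and weights w\* label each edge ij with

$$p_{ij}=\frac{w^*_i}{w^*_i+w^*_j}.$$

For 0 ≤ γ < 1, a *γ-contamination* of these data adds, deletes or relabels edges, with at most γ·deg_{G\*}(v) modified edges at each item v. A vector w *explains* the resulting data if they are a γ-contamination of the truthful data for w on some graph.

The graph G\* is *γ-robust* if, for every w\* and every γ-contamination, w\* is the only vector that explains the data. In particular, G\* need not be known for the weights to be identifiable.

Fix a family of binary codes Enc with polynomial-time encoding, and polynomial-time decoding from a constant fraction δ₀ > 0 of errors (e.g., Spielman, 1996). Set ε₀ = δ₀/6. An algorithm *recovers* w\* if it outputs ŵ with ‖ŵ−w\*‖₁ ≤ ε₀. A randomized algorithm must do so with probability at least 2/3.

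We use the theorem of Valiant and Vazirani (1986) in the following form. A randomized polynomial-time algorithm maps a satisfiable formula on N variables to a circuit on the same variables that, with probability Ω(1/N), accepts exactly one assignment. Every accepted assignment satisfies the formula.

## 3. A Cut-Based Condition for Robustness

The *load* of a cut is the largest number of crossing edges at any one vertex. Let ρ(G) be the minimum load over cuts with both sides nonempty.

**Lemma 1 (Cut Load Condition).** *A d-regular graph G\* is γ-robust if and only if ρ(G\*) > 2⌊γd⌋.*

*Proof.* Let b = ⌊γd⌋. Suppose that w ≠ w\* explains contaminated data whose graph is G. Let S be the set of items maximizing wᵢ/w\*ᵢ. It is a nonempty proper subset, and every unmodified edge leaving S has a label inconsistent with w.

Fix an item v. Let n₊, n₋ and n₀ count the actual additions, deletions and relabelings at v. Let t count the edges of G at v that are inconsistent with w. If the explanation by w uses e deletions at v, then

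$$t+e\le\gamma(\deg_G(v)+e).$$

Hence t ≤ γ(d+n₊), and so t ≤ b+n₊ by integrality. The number of edges of G\* at v that cross the cut is at most t+n₋+n₀ ≤ 2b. Thus ρ(G\*) ≤ 2b.

Conversely, suppose a cut (S, Sᶜ) has load at most 2b. By Kőnig's edge-coloring theorem, its edges split into two sets of maximum degree at most b. Let w\* be uniform, and obtain w by doubling the weights in S and normalizing. Label one set according to w and all other edges according to w\*. Both vectors explain these data. ∎

From now on, m = 2b+1 ≥ 3 and d = 2m+1 = 4b+3. By Lemma 1, a d-regular graph with ρ ≥ m is 1/4-robust, so it tolerates b corruptions per item.

This is the maximum possible. Stiebitz (1996) proved that every graph of minimum degree at least 2m+1 splits into two nonempty parts, each inducing minimum degree at least m. Every d-regular graph therefore has ρ ≤ m+1 = 2(b+1), and cannot tolerate b+1 corruptions per item.

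### 3.1 From Tests to Comparison Graphs

Let 𝓗 be a finite set. A *test* is a tuple (h₀; h₁,…,h_m) of elements of 𝓗. A map f: 𝓗 → {0,1} *passes* the test if f(hᵢ) = f(h₀) for some i ≥ 1. The test (h; h′,…,h′) is called a *tie*, and passing it means f(h) = f(h′). A tie with h = h′ is *trivial*.

Let 𝓣 be a list of tests, with repetitions allowed, that includes every trivial tie. Define a graph G(𝓣) as follows.

1. For each test, create a *check* vertex with 2m+1 new neighbors. Assign m+1 of these neighbors to h₀ and one to each of h₁,…,h_m.
2. For each h, arrange the vertices assigned to h in a cycle, and join all pairs at cyclic distance at most m. Call this the *ring* of h.

Each ring has at least 2m+1 vertices. Thus G(𝓣) is simple and d-regular, with (2m+2)|𝓣| vertices.

**Lemma 2.** *If only constant maps pass all tests in 𝓣, then ρ(G(𝓣)) ≥ m.*

*Proof.* Consider a cut with both sides nonempty. If it splits a ring, it separates two consecutive vertices. These are adjacent and have at least 2m−2 common neighbors. Their crossing degrees sum to at least 2m, so the load is at least m.

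Otherwise, let f(h) be the side containing the ring of h. A check separated from the ring of its h₀ has at least m+1 crossing edges. If there is no such check, then f is nonconstant and fails some test. The check of that test has m crossing edges. ∎

### 3.2 Planting Weights

Both constructions start from a circuit of NAND gates. Its wires z₁,…,z_M are in topological order, with the N inputs first. Write z(x) for the wire values on input x. We always include B wires that carry Enc(x).

The set 𝓗 will consist of Boolean functions on {0,1}^M. It will contain the constants **0** and **1**, and all functions z_j and 1−z_j. A test is *valid at z* if hᵢ(z) ≠ h₀(z) for at most one i. Some tests are designated as *anchors*.

Given 𝓣, we pad it as follows: for each of the B code wires z_j, add |𝓣| copies of the trivial tie for z_j and |𝓣| copies for 1−z_j. Padding does not change which maps pass. Let G be the graph of the padded list.

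For an input x, give weight 2^{h(z(x))} to every vertex in the ring of h and to every check with h₀ = h. Normalize to obtain wˣ. Let pˣ be the labeling that is truthful for wˣ on edges at anchor checks and equals 1/2 on all other edges.

**Lemma 3.** *If every non-anchor test is valid at z(x), then pˣ differs from the truthful labels for wˣ only on a matching. Moreover, x can be computed in polynomial time from any ŵ with ‖ŵ−wˣ‖₁ ≤ ε₀.*

*Proof.* Edges inside rings are labeled correctly. Every other edge joins a ring vertex to a check. Each ring vertex has one such edge, and validity leaves at most one incorrect edge at each check. This proves the first claim.

Let X_j and Y_j be the sets of vertices created by the padding for z_j and 1−z_j. These sets are disjoint, and each has n/(2B+1) ≥ n/(3B) vertices. The total unnormalized weight is at most 2n. Hence wˣ(X_j)−wˣ(Y_j) has absolute value at least 1/(6B), and its sign gives the code bit.

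Guess each code bit from the same difference under ŵ. Each wrong guess accounts for at least 1/(6B) of the ℓ₁ error. So at most δ₀B guesses are wrong, and decoding returns x. ∎

### 3.3 Pruning

We identify a Boolean decision tree with the function it computes. A tree *on T* queries only coordinates in T, possibly repeatedly.

For a leaf ℓ of a tree τ with at least two leaves, let τ_ℓ be obtained by replacing the parent of ℓ with the subtree rooted at the sibling of ℓ. This tree has one leaf fewer, and it differs from τ only on inputs that reach ℓ. Therefore, for distinct leaves ℓ₁,…,ℓ_m, the *pruning test*

$$(\tau;\ \tau_{\ell_1},\dots,\tau_{\ell_m})$$

is valid at every z. If f passes the pruning tests for τ and for the trees obtained from it by pruning, then τ can be pruned to fewer than m leaves without changing its f-value.

## 4. Results for Graphs of Constant Degree

Our first theorem turns any injective circuit into a maximally robust graph on which recovery inverts the circuit.

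**Theorem 1 (Robust Graphs from Injective Circuits).** *Fix d = 4b+3 ≥ 7. Given a Boolean circuit Γ with any number of outputs, one can construct in polynomial time a simple d-regular graph G_Γ with the following properties.*

1. *If Γ is injective, then G_Γ is 1/4-robust.*
2. *For every input x, there are weights wˣ and labels pˣ that are truthful for wˣ outside a matching. The weights are computable in polynomial time from x, and the labels from Γ(x).*
3. *The input x is computable in polynomial time from any ŵ with ‖ŵ−wˣ‖₁ ≤ ε₀.*

Call a sequence of graphs (G_N) *explicit* if G_N can be constructed in time poly(N). A recovery algorithm for the sequence receives N in unary and rational edge labels. Recall that UP is the class of languages with polynomial-time verifiers that accept at most one witness per input.

**Corollary 1.** *Fix d = 4b+3 ≥ 7. Consider recovery on 1/4-robust d-regular graphs when the adversary only relabels a matching.*

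*(a) There is no randomized polynomial-time algorithm for this problem unless NP = RP.*

*(b) Some explicit sequence of such graphs has no deterministic polynomial-time recovery algorithm if and only if P ≠ UP.*

*(c) Suppose there is an injective one-way function secure against polynomial-size circuits. Then there is an explicit sequence of such graphs, with a polynomial-time samplable distribution of weights and corruptions, on which every polynomial-size circuit family recovers the weights with negligible probability.*

The circuits in (c) may depend arbitrarily on the graph.

### 4.1 The Construction

Take a NAND circuit that computes both Γ(x) and Enc(x). Put K = m4^m and k = m+K²+K. Let 𝓗 consist of all Boolean functions on {0,1}^M that depend on at most k coordinates.

Call a ∈ {0,1}^T *legal* if it satisfies every gate whose wires all lie in T. We use two kinds of tests.

- For every T with |T| ≤ k, include every test whose functions depend only on T and that is valid at all legal assignments to T.
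- For every g ∈ 𝓗 that depends only on the output wires of Γ, include the anchor (**0**; g,…,g).

For fixed m there are polynomially many tests, although the exponent is very large. Let G_Γ be the padded graph from Section 3.2.

### 4.2 Analysis

The *sensitivity* of a Boolean function is the maximum, over inputs, of the number of single-bit flips that change its value. Simon (1983) proved that a function of sensitivity s depends on at most s4^s variables.

**Lemma 4.** *If Γ is injective, every map f that passes all the tests is constant.*

*Proof.* For |T| ≤ k, restrict f to functions of the coordinates in T. View this restriction as a Boolean function of the 2^{|T|} truth-table entries, and let J_T ⊆ {0,1}^T be the set of entries on which it depends. We record three facts.

1. |J_T| ≤ K. Flipping m distinct entries separately gives a test, so the sensitivity is less than m.
2. Every a ∈ J_T is legal, because functions that differ only at an illegal entry are tied.
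3. If T ⊆ T′ and |T′| ≤ k, every a ∈ J_T has an extension in J_{T′}. Indeed, a flip of entry a can be carried out by flipping its extensions one at a time.

Let h ∈ 𝓗. We show that f(h) = f(**0**). By pruning a decision tree for h, we may assume that h depends on a set T of at most m coordinates.

As long as adding at most K coordinates to T can increase |J_T|, do so. By Fact 1 this happens at most K times. We end with |T| ≤ m+K², and with |J_{T∪U}| = |J_T| whenever |U| ≤ K. By Fact 3, each a ∈ J_T then has exactly one extension in J_{T∪U}.

Define zᵃ ∈ {0,1}^M by reading its jth coordinate from the extension of a in J_{T∪{j}}. For j ∈ U, that extension extends further to J_{T∪U}. It follows that

$$J_{T\cup U}=\{z^a|_{T\cup U}:a\in J_T\}\qquad\text{whenever }|U|\le K. \tag{1}$$

Take U to be the wires of a gate. Fact 2 shows that zᵃ satisfies that gate. Hence zᵃ = z(xᵃ) for some input xᵃ.

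The inputs xᵃ are distinct, so their images under Γ are distinct. There are at most K of them, so some set U of at most K output wires separates them all. Choose a function g of these wires with g(zᵃ) = h(zᵃ) for all a ∈ J_T. By (1), g and h agree on J_{T∪U}, and so f(h) = f(g). The anchor for g gives f(g) = f(**0**). ∎

*Proof of Theorem 1.* Property 1 follows from Lemmas 4, 2 and 1. Every non-anchor test is valid at z(x), and the labels at anchor checks depend only on Γ(x). Lemma 3 gives Properties 2 and 3. ∎

*Proof of Corollary 1.* In each reduction, we stop the recovery algorithm at its time bound and verify the input obtained from it.

(a) Given a circuit φ, define Γ(x) = (0,x) if φ rejects x, and Γ(x) = (1,0^N) otherwise. If φ accepts exactly one input, then Γ is injective. Recovery from the labels for (1,0^N) finds that input. The Valiant–Vazirani theorem then gives NP = RP.

(b) If P ≠ UP, there is an injective polynomial-time function, with polynomially related input and output lengths, that cannot be inverted in polynomial time (Grollmann and Selman, 1988). Let Γ_N compute it on N-bit inputs, with outputs padded injectively to a common length. A recovery algorithm for the graphs G_{Γ_N} would invert the function, by trying each possible N.

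Conversely, suppose P = UP and fix an explicit sequence. Given labels on G_N, call a matching F a *solution* if it is exactly the set of edges inconsistent with some weight vector. Since ρ(G_N) > 1, the graph G_N−F is connected. So F determines that vector, and being a solution can be checked in polynomial time. By robustness there is at most one solution. The question whether a given edge lies in a solution is therefore in UP. We can thus find F, and then the weights, in polynomial time.

(c) Let Γ_N compute the one-way function. Draw x uniformly, and use wˣ and pˣ on G_{Γ_N}. By Properties 2 and 3, a recovery circuit gives an inversion circuit with the same success probability. ∎

## 5. Results for Graphs of Nearly Logarithmic Degree

The previous construction uses all truth tables on k coordinates, so it is far too large when d grows. We now replace truth tables by small decision trees. The graph will depend on the instance being encoded.

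**Theorem 2 (Near-Linear Dependence of the Exponent on the Degree).** *Given an odd m ≥ 3 and a Boolean circuit φ of size s, one can construct a labeled simple (2m+1)-regular graph G in time (sm)^{O(m log m)}. If φ accepts exactly one input x\*, then:*

1. *ρ(G) ≥ m, so G is 1/4-robust;*
2. *the labels are truthful for some weights w\* outside a matching;*
3. *x\* is computable, in time polynomial in the size of the construction, from any ŵ with ‖ŵ−w\*‖₁ ≤ ε₀.*

The randomized Exponential Time Hypothesis (rETH) implies that 3-SAT on N variables has no bounded-error algorithm running in time 2^{o(N)}.

**Corollary 2.** *Assume rETH.*

*(a) There is a constant C such that no randomized polynomial-time algorithm recovers the weights on all sufficiently large 1/4-robust regular graphs under γ-contamination with*

$$\gamma=C\,\frac{(\log\log n)^2}{\log n}.$$

*(b) For fixed α ∈ (0,1) and η ∈ (0,1/4), the same holds for (1/4−η)-robust regular graphs of degree at least n^α, with C depending on α.*

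To prove Theorem 2, we count the partial assignments to which a passing map is sensitive. If the map is nonconstant, the PCP theorem makes this count grow exponentially in the number k of coordinates. A family of hashing tests bounds the same count by k^{O(m)}. These bounds conflict once k is a large multiple of m log m.

### 5.1 The Construction

We use the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) in its standard witness-preserving form. There are a constant δ > 0 and a polynomial-time map from circuits ψ to pairs (Ψ, P), where Ψ is a 3-CNF formula and P is a circuit, such that:

- if ψ accepts x, then P(x) satisfies Ψ;
- if ψ accepts nothing, then every assignment violates at least a δ fraction of the clauses of Ψ.

For each i ∈ [N] and c ∈ {0,1}, apply this map to φ(x) ∧ [xᵢ = c], obtaining (Ψ_{i,c}, P_{i,c}). Take a NAND circuit that computes Enc(x) and all P_{i,c}(x). Identify the variables of Ψ_{i,c} with the output wires of P_{i,c}, and set

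$$\mathcal C_{i,c}=\{(z_i\ne c)\vee D:\ D\text{ is a clause of }\Psi_{i,c}\}.$$

A *constraint* is a gate equation or a member of some 𝓒_{i,c}. Each constraint involves at most four wires. If x\* is the only input accepted by φ, then:

- **(F1)** z\* = z(x\*) satisfies every constraint.
- **(F2)** If c ≠ x\*ᵢ, every z with zᵢ = c violates at least a δ fraction of 𝓒_{i,c}.

**Parameters.** Choose an integer r ≥ 2 with r = O(m log m) such that k = m+4r satisfies

$$(1+\delta)^r>2m(8k)^{2m}. \tag{2}$$

Add dummy gates so that M ≥ k. Let W = 2^q be the least power of two that is at least 4mk. Then q ≤ k.

Call a tree *small* if it has at most 2m leaves. On k coordinates there are at most 4^{t−1}k^{t−1}2^t trees with t leaves, and hence at most (8k)^{2m} small trees.

For a partial assignment a, let h[a←c] be the function that equals c on the subcube defined by a and equals h elsewhere.

**Hash maps.** For t ≥ q, let V ⊆ 𝔽₂^t be the subspace supported on the first q coordinates. For t > q and nonzero v ∈ V, fix a linear surjection π_v: 𝔽₂^t → 𝔽₂^{t−1} with kernel {0,v}.

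Declare the identity on 𝔽₂^k *admissible*. If λ is admissible and its range has dimension greater than q, declare each π_vλ admissible. There are at most W^{k+1} admissible maps.

**Tests.** There are four families of tests and one anchor.

**(A) Marked pruning.** Take any T with |T| ≤ k, any a ∈ {0,1}^T, any bit c, and any tree σ on T with at most 2m+k leaves. For all distinct leaves ℓ₁,…,ℓ_m, include

$$(\sigma[a\leftarrow c];\ \sigma_{\ell_1}[a\leftarrow c],\dots,\sigma_{\ell_m}[a\leftarrow c]).$$

**(B) Merging.** Take any T with |T| = k, any small tree τ on T, and any admissible λ. For u in the range of λ, let R_u be the indicator function of λ(z_T) = u. For all u and all distinct v₁,…,v_m ∈ V, include

$$(\tau;\ \tau\oplus R_{u+v_1},\dots,\tau\oplus R_{u+v_m}). \tag{B1}$$

If all the vᵢ are nonzero, also include

$$(\tau\oplus R_u;\ \tau\oplus R_u\oplus R_{u+v_1},\dots,\tau\oplus R_u\oplus R_{u+v_m}). \tag{B2}$$

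Let 𝓗₀ consist of the functions in these tests and all trees with at most 2m+k leaves. Each h ∈ 𝓗₀ is computed from O(k) coordinates of z by a NAND circuit of size poly(k), obtained directly from its description. Fix such a circuit. The *wires of h* are z₁,…,z_M followed by the gates of this circuit in topological order. A tree that queries these wires defines a function of z.

**(C) Elimination.** For every h ∈ 𝓗₀, include all pruning tests for trees with at most 4m leaves that query the wires of h.

Let 𝓗 be the set of functions computed by trees with at most 4m leaves on the wires of some h ∈ 𝓗₀. It contains 𝓗₀.

**(D) Ties.** Tie h, h′ ∈ 𝓗 whenever there is a single constraint such that h and h′ agree at every z satisfying it. This includes the trivial ties.

The only anchor is (**0**; **1**,…,**1**).

The tests in (A), (B) and (C) are valid everywhere, because their m changes occur on disjoint sets. The tests in (D) are valid at z\* by (F1).

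Since m ≤ k ≤ M and W ≤ 8k², each family has M^{O(k)} tests. Every function depends on O(k) coordinates, so equality of functions and the condition in (D) can be checked by enumeration. The whole list is therefore computable in time M^{O(k)} = (sm)^{O(m log m)}.

### 5.2 Analysis

In this subsection, φ accepts exactly one input, and f passes all the tests. We first eliminate the auxiliary functions.

**Lemma 5.** *For every g ∈ 𝓗, there is a tree τ with fewer than m leaves that queries only input wires and has f(τ) = f(g).*

*Proof.* Write g as a tree with at most 4m leaves on the wires of some h. Using (C), prune it to fewer than m leaves without changing its f-value.

Suppose the last wire it queries, in topological order, is a gate u = NAND(u′,u″). Form a new tree that queries u′ and u″, and then runs the old tree with u fixed accordingly. The new tree has at most 4m leaves.

If u belongs to the circuit appended for h, the two trees compute the same function. Otherwise they agree wherever the gate equation for u holds, so (D) ties them. In both cases the f-value is unchanged.

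Prune again and repeat. The last queried wire moves earlier each time, so the process ends. ∎

For |T| ≤ k, call a ∈ {0,1}^T *live* if some small tree τ on T satisfies

$$f(\tau[a\leftarrow0])\ne f(\tau[a\leftarrow1]).$$

By (D), a live assignment satisfies every constraint whose wires lie in T.

**Lemma 6 (Extension).** *Let T₀ ⊆ T with |T| ≤ k, and let a₀ ∈ {0,1}^{T₀}. Let τ be a small tree on T in which the whole subcube of a₀ reaches one leaf. If f(τ[a₀←0]) ≠ f(τ[a₀←1]), then a₀ has a live extension to T. In particular, every live assignment to T₀ has a live extension to T.*

*Proof.* Attach to that leaf a path querying T₀, so that the subcube of a₀ becomes the region of a single leaf. Give the other new leaves the old label. This adds |T₀| leaves.

Split the distinguished leaf on a coordinate in T∖T₀. Change the two new labels from (0,0) to (1,1), one at a time. One of these steps changes f. Make the leaf changed in that step the distinguished leaf, keep the other label as it is in that step, and continue with the next coordinate.

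We obtain an extension a ∈ {0,1}^T and a tree σ on T, with at most 2m+k leaves, such that f(σ[a←0]) ≠ f(σ[a←1]).

By (A), for each bit c at most m−1 leaves ℓ satisfy f(σ_ℓ[a←c]) ≠ f(σ[a←c]). So while σ has more than 2m leaves, some pruning preserves both values. We end with a small tree showing that a is live. ∎

**Lemma 7 (Few Live Assignments).** *If |T| = k, at most 2m(8k)^{2m} assignments to T are live.*

*Proof.* Fix a small tree τ on T. For an admissible λ, define

$$\Sigma(\lambda)=\{u:\ f(\tau\oplus R_u)\ne f(\tau)\}.$$

The assignments that τ shows to be live are exactly those in Σ(id). It suffices to prove that |Σ(id)| ≤ 2m.

By (B1), every coset of V contains at most m−1 elements of Σ(λ). Suppose the range of λ has dimension greater than q. For u ∈ Σ(λ), call a nonzero v ∈ V *bad for u* if

$$u+v\in\Sigma(\lambda)\qquad\text{or}\qquad f(\tau\oplus R_u\oplus R_{u+v})\ne f(\tau\oplus R_u).$$

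At most m−2 vectors satisfy the first condition. By (B2), at most m−1 satisfy the second. Hence some nonzero v is bad for at most a fraction (2m−3)/(W−1) ≤ 2m/W of Σ(λ).

The fibers of π_vλ have indicator functions R_u ⊕ R_{u+v}. So π_v maps the elements for which v is not bad injectively into Σ(π_vλ). This gives

$$|\Sigma(\pi_v\lambda)|\ge(1-2m/W)\,|\Sigma(\lambda)|.$$

Start from the identity and repeat this step k−q times. The final range is V itself, so

$$m-1\ \ge\ (1-2m/W)^k\,|\Sigma(\mathrm{id})|\ \ge\ \tfrac12|\Sigma(\mathrm{id})|. \qquad∎$$

**Lemma 8.** *The map f is constant.*

*Proof.* By Lemma 5, it suffices to show that f(τ) = f(**0**) for each tree τ with fewer than m leaves on the input wires. Change the labels of the leaves not reached by z\* to τ(z\*), one at a time. The result is a constant function, and the anchor gives f(**0**) = f(**1**). So it suffices to show that no step changes f.

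Suppose some step does. The region of the changed leaf is a nonempty subcube that does not contain z\*. It therefore fixes some input wire zᵢ to a value c ≠ x\*ᵢ. Let T₀ be the set of wires queried by τ. For T ⊇ T₀ with |T| ≤ k, let Λ(T) be the set of live assignments a to T with aᵢ = c. By Lemma 6, Λ(T₀) is nonempty.

For a constraint D, let T_D be the union of T and the wires of D. We claim that if |T| ≤ k−4, then some D ∈ 𝓒_{i,c} satisfies

$$|\Lambda(T_D)|\ge(1+\delta)\,|\Lambda(T)|. \tag{3}$$

Fix a ∈ Λ(T). For each j ∉ T, choose a live extension of a to T∪{j}. Together with a, these choices define a point zᵃ ∈ {0,1}^M.

By Lemma 6, a has at least one live extension to T_D. Suppose it has exactly one, say a′. For each j ∈ T_D∖T, the chosen extension to T∪{j} has a live extension to T_D, which must be a′. Hence a′ agrees with zᵃ, and zᵃ satisfies D.

By (F2), zᵃ violates at least a δ fraction of 𝓒_{i,c}. For each violated D, the assignment a thus has at least two live extensions to T_D. Summing over a and averaging over D proves (3).

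Apply (3) r times, starting from T₀. The resulting set has at most m+4r = k coordinates. Enlarge it to exactly k coordinates, which cannot decrease |Λ| by Lemma 6. We obtain at least (1+δ)^r live assignments, contradicting Lemma 7 and (2). ∎

*Proof of Theorem 2.* Let G be the padded graph of the tests above. Lemmas 8, 2 and 1 give Property 1. The anchor involves only constant functions, so the labels p^{x\*} can be written down without knowing x\*. All other tests are valid at z\*. Lemma 3 gives Properties 2 and 3. ∎

*Proof of Corollary 2.* (a) Given a 3-CNF formula on N variables, apply the Valiant–Vazirani reduction. Then apply Theorem 2 with an odd m = Θ(√N). The resulting graph satisfies n ≥ m and

$$\log n\le C_1m\log^2m$$

for an absolute constant C₁ ≥ 1. The function (log log n)²/log n is eventually decreasing. So for large N,

$$C_1\frac{(\log\log n)^2}{\log n}\ge\frac1m>\frac1{2m+1}.$$

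With C = C₁, relabeling a matching is therefore within the budget. Whenever the circuit accepts exactly one input, a polynomial-time recovery algorithm finds that input in time 2^{O(√N log²N)}. Repeating O(N) times and verifying the answers contradicts rETH.

(b) Let the graph in (a) have n₀ vertices, and put t = ⌈n₀^{α/(1−α)}⌉. Replace each vertex by t copies that share its weight equally. Replace each edge by a complete bipartite graph carrying the same label. The new graph has n = n₀t vertices and degree (2m+1)t ≥ n^α. At most a 1/(2m+1) fraction of the edges at any item is corrupted.

If a cut separates two copies of one vertex, their crossing degrees sum to (2m+1)t, so its load exceeds mt. Any other cut comes from the original graph and has load at least mt. By Lemma 1, the new graph is γ′-robust for every γ′ < m/(4m+2). This includes γ′ = 1/4−η when m is large.

Summing an estimate over the copies of each vertex does not increase its ℓ₁ error. Finally, log n = O_α(m log²m), so the argument in (a) applies. ∎

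## 6. Conclusion

A regular comparison graph can keep the weights identifiable under the largest possible per-item budget and yet, under standard complexity assumptions, admit no efficient recovery from a single corruption per item. Efficient guarantees of the kind proved by Agarwal et al. (2020) for dense random graphs must therefore use more than identifiability. Under rETH, an algorithm for all 1/4-robust regular graphs can tolerate a fraction of at most O((log log n)²/log n).

We have proved lower bounds only, and we do not determine the best power of log log n. Our results for fixed topologies are limited to constant degree, while at nearly logarithmic degree the graph is part of the input.
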